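\documentclass{article}

\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Rm}{\mathcal{R}}
\DeclareMathOperator{\ctg}{ctg}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title{Exact Conditions and Rates for Gradient Descent in\\ Implicit Riemannian Concave Potential Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the inner problem that defines an implicit Riemannian concave potential map, IRCPM: minimising $\half d(x,y)^2+\psi(y)$ over a compact manifold. Rezende and Racani\`ere showed that gradient descent started at $y=x$ solves it when the gradient and Hessian of $\psi$ are small enough. We replace smallness by a necessary and sufficient condition. Gradient descent reaches the global minimum, for every $x$ and from every starting point, if and only if the Jacobian determinant of $y\mapsto\exp_y\nabla\psi(y)$ is nowhere negative. This holds on every compact connected manifold, allows the iterates to cross the cut locus, and covers every IRCPM that is a diffeomorphism. The error in value after $k$ steps is then $O(1/k)$ uniformly in $x$ and $O(1/k^2)$ on average, and it decays geometrically for diffeomorphisms. Finally, we show on tori that both powers of $k$ are optimal, and on spheres we find the best possible criterion in terms of the norms of the gradient and Hessian.
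\end{abstract}

\section{Introduction}

This paper concerns normalising flows on a compact Riemannian manifold $\M$ that are built from optimal transport. By McCann's theorem \cite{McC01}, optimal maps for the cost $c(x,y)=\half d(x,y)^2$ have the form
\begin{align}
f(x)&=\exp_x\big(-\nabla\psi^c(x)\big), & \psi^c(x)&=\min_y h(x,y), & h(x,y)&=c(x,y)+\psi(y). \label{eq.flow}
\end{align}
Cohen, Amos and Lipman \cite{CAL21} turned this into a model by letting $y$ range over a finite set. Rezende and Racani\`ere \cite{RR21} took $\psi$ to be a smooth neural network and called the resulting flows {\it Implicit Riemannian Concave Potential Maps}, IRCPMs. The same construction underlies Riemannian neural optimal transport \cite{MCMB26}.

Each evaluation of such a model asks for the global minimum of $h(x,\cdot)$, a function that is neither convex nor smooth. The guarantee in \cite[Lemma~4]{RR21} says that there are $\lambda,\eta>0$ for which
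\begin{align}
\|\nabla\psi\|<\lambda/2 \quad\text{and}\quad \|H_\psi\|<\eta \quad\text{everywhere} \label{eq.old}
\end{align}
implies that gradient descent from $y=x$ finds this minimum. Here $H_\psi$ is the Hessian, and on the unit sphere one can take $\eta=\ctg(\lambda):=\lambda\cot\lambda$. The argument confines the descent to a small ball where $h(x,\cdot)$ has a positive definite Hessian, and no rate is given. One of the models trained in \cite{RR21} worked well while violating \eqref{eq.old}, which led its authors to suggest that the bounds could be relaxed.

We determine how far they can be relaxed. The answer is expressed through the explicit map $T(y)=\exp_y\nabla\psi(y)$ and its signed Jacobian determinant $j(y)$. For $\psi$ of class $C^2$ we prove the following.
\begin{enumerate}
\item Gradient descent with a fixed step computes $\psi^c(x)$ for every $x$, from every starting point, if and only if $j\ge0$ everywhere, Theorem~\ref{thm.main}. When $\|\nabla\psi\|$ stays below the injectivity radius, as it does in \cite{RR21}, the same condition is also necessary for success from $y=x$ alone.
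\item Under this condition the error in value is $O(1/k)$ with an explicit constant, Theorem~\ref{thm.main}. Convergence is linear for almost every $x$, and uniformly so if $f$ is a diffeomorphism. For uniformly distributed $x$ the mean error is $O(1/k^2)$ in $\psi^c(x)$ and $O(1/k)$ in $f(x)$, Theorem~\ref{thm.rates}. None of the three powers of $k$ can be improved, Section~\ref{sec.tori}.
\item On $S^n$, $n\ge2$, with $\|\nabla\psi\|\le\rho$, the largest bound on $\|H_\psi\|$ that guarantees success is exactly $\ctg(\min\{\rho,\arctan\frac\pi2\})$, Section~\ref{sec.spheres}. It always exceeds $0.639$, whereas the earlier bound $\ctg(2\rho)$ vanishes at $\rho=\pi/4$.
\end{enumerate}

\section{Related Work}

Besides \cite{RR21}, the closest results are criteria for $-\psi$ to be $c$-concave. They describe the global minimisers of $h(x,\cdot)$ and do not address the convergence of descent methods.

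{\bf Hessian criteria} for $c$-concavity include smallness in $C^2$ \cite[Theorem~13.5]{Vil09} and its quantitative form due to Glaudo \cite{Gla18}. Lee \cite{Lee10} obtained a one-sided criterion from an upper curvature bound. Lemma~\ref{lem.lee} below is essentially his result; what is new there is the consequence for gradient descent. Other differential criteria assume the Ma--Trudinger--Wang condition \cite[Theorem~12.46]{Vil09}, \cite{GMT22}, which we do not need.

{\bf Gradient diffeomorphisms} $\exp\nabla\psi$ were studied by Delano\"e \cite{Del04,Del09}. We regard as known the fact that $-\psi$ is $c$-concave when $T$ is a diffeomorphism, which is the case $j>0$. Proposition~\ref{prop.det} allows $j$ to vanish on an arbitrary set, and this is what makes the criterion exact. It is an analogue of the theorem of Chern and Lashof \cite{CL57} that minimal total absolute curvature forces convexity. The use of \v{C}ech theory to pass from generic to arbitrary functions in a family comes from Kuiper's work on tight maps \cite{Kui80}.

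{\bf Riemannian gradient methods} have global rates under geodesic convexity \cite{ZS16}, and proximal methods are analysed in that setting in \cite{MRP24}. Linear rates also follow from the Polyak--\L{}ojasiewicz inequality \cite{Pol63}, and our passage from gradient inequalities to rates is the standard one. On a compact manifold, however, only constants are geodesically convex, and a smooth function with one minimiser can satisfy that inequality globally only on a manifold diffeomorphic to $\mathbb{R}^n$ \cite{BCR26}. Global results are possible here because the maxima of $h(x,\cdot)$ lie on the cut locus, where they do not stop the iteration.

{\bf Contact set estimates} of Alexandrov--Bakelman--Pucci type were brought to manifolds by Cabr\'e \cite{Cab97}. Lemma~\ref{lem.volume} uses his method, with Jacobian estimates as in \cite{CMS01}, to bound the volume of the inputs $x$ for which the inner problem is badly conditioned.

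\section{IRCPMs and their inverses}

\subsection{Setting}

Throughout, $\M$ is a smooth compact connected Riemannian manifold without boundary, of dimension $n\ge1$ and diameter $D$, with sectional curvature at least $-\kappa$, where $\kappa\ge0$. The potential $\psi$ is $C^2$, and $\rho=\max\|\nabla\psi\|$. For a radius $R>0$, chosen later, we put
\begin{align*}
\zeta=\sqrt\kappa D\coth(\sqrt\kappa D),\qquad \sigma=\frac{\sinh(\sqrt\kappa R)}{\sqrt\kappa R}.
\end{align*}
Both constants are at least $1$. They equal $1$ when $\kappa=0$, which covers flat tori, spheres and compact Lie groups with bi-invariant metrics.

Let $\Log_yx$ be the non-empty set of $v\in T_y\M$ with $\exp_yv=x$ and $\|v\|=d(x,y)$. A function $u$ is {\it $\Lambda$-concave} if $u(\gamma(s))-\half\Lambda s^2$ is concave along every unit speed geodesic $\gamma$. We use three standard facts.
\begin{itemize}
\item[(F1)] The function $c(x,\cdot)$ is $\zeta$-concave, and for $v\in\Log_yx$ and all $w\in T_y\M$,
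\[
c(x,\exp_yw)\le c(x,y)-\langle v,w\rangle+\half\zeta\|w\|^2 .
\]
See \cite[Lemma~3.12]{CMS01} and \cite[Proposition~6]{McC01}.
\item[(F2)] If $v\in\Log_yx$ and $v'\in\Log_yx'$ have norm at most $R$, then $d(x,x')\le\sigma\|v-v'\|$. This is Toponogov's hinge theorem \cite[Chapter~2]{CE75}, since in the model space of curvature $-\kappa$ the exponential map is $\sigma$-Lipschitz on the ball of radius $R$.
\item[(F3)] The set of pairs with $y\in\Cut(x)$ is closed and symmetric. Away from it, $c$ is smooth and $\Log_yx=\{-\nabla_yc(x,y)\}$, and the vectors so obtained form an open subset $\mathcal{U}$ of $T\M$. If $y\in\Cut(x)$, no $C^2$ function touches $c(x,\cdot)$ from below at $y$ \cite[Proposition~2.5]{CMS01}.
\end{itemize}

Write $T_t(y)=\gamma_y(t)=\exp_y(t\nabla\psi(y))$, so that $T=T_1$. These maps are $C^1$. In an orthonormal frame parallel along $\gamma_y$, the differential of $T_t$ at $y$ is the matrix $J_y(t)$ that solves the Jacobi equation
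\begin{align*}
J''+\Rm J=0,\qquad J(0)=\Id,\qquad J'(0)=H_\psi(y),
\end{align*}
where $\Rm(t)$ is the symmetric matrix of $e\mapsto\mathrm{Riem}(e,\gamma_y')\gamma_y'$. We define
\begin{align*}
j(y)=\det J_y(1),\qquad \Delta(x,y)=h(x,y)-\psi^c(x)\ge0 .
\end{align*}
On a flat torus, for example, $j=\det(\Id+H_\psi)$. The gap $\Delta$ is continuous on $\M\times\M$.

For continuous, piecewise smooth fields $Y,Z$ along $\gamma_y$, let
\begin{align*}
Q_s(Y,Z)=H_\psi(Y(0),Z(0))+\int_0^s\big(\langle Y',Z'\rangle-\langle\Rm Y,Z\rangle\big).
\end{align*}
Integration by parts gives, for every vector $e$,
\begin{align}
Q_s(J_ye,Z)=\langle J_y'(s)e,Z(s)\rangle. \label{eq.parts}
\end{align}

\subsection{Relation between \texorpdfstring{$T$}{T} and the minimisers}

We begin with the classical first and second order conditions at a minimiser. The parameter $t$ will be needed in Section~\ref{sec.rates}.

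\begin{lem}\label{lem.min}
Let $t>0$ and let $y$ minimise $c(z,\cdot)/t+\psi$. Then $y\notin\Cut(z)$ and $\Log_yz=\{t\nabla\psi(y)\}$, so $z=T_t(y)$. Moreover $\det J_y(s)>0$ for $0\le s<t$.
\end{lem}
\begin{proof}
The $C^2$ function $c(z,y)+t\psi(y)-t\psi(\cdot)$ touches $c(z,\cdot)$ from below at $y$. By (F3), $y\notin\Cut(z)$, and the first order condition gives $\Log_yz=\{t\nabla\psi(y)\}$.

Hence $\gamma_y$ minimises $\psi(\gamma(0))+\half\int_0^t\|\gamma'\|^2$ among piecewise smooth curves with $\gamma(t)=z$. The second variation along $\exp_{\gamma_y}(\epsilon Y)$ shows that $Q_t$ is positive semi-definite on fields vanishing at $t$. Suppose that $J_y(s)e=0$ with $0<s<t$ and $e\neq0$. Let $Y$ equal $J_ye$ on $[0,s]$ and $0$ on $[s,t]$. By \eqref{eq.parts}, $Q_t(Y,Y)=0$. By Cauchy--Schwarz, $0=Q_t(Y,Z)=\langle J_y'(s)e,Z(s)\rangle$ for every $Z$ vanishing at $t$. The Jacobi field $J_ye$ therefore vanishes at $s$ together with its derivative, which contradicts $e\ne0$. So $\det J_y$ has no zero on $[0,t)$, and it equals $1$ at $0$.
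\end{proof}

In particular, every minimiser $y$ of $h(x,\cdot)$ satisfies $T(y)=x$. If $\psi^c$ is differentiable at $x$ then $y=f(x)$, because $h(\cdot,y)$ touches $\psi^c$ from above at $x$. Conversely, if the minimiser is unique then $\psi^c$ is differentiable at $x$ by the envelope theorem, since $c$ is smooth near $(x,y)$.

We call $\psi$ {\it admissible} if every $y\in\M$ minimises $h(x,\cdot)$ for some $x$, which must then be $T(y)$. This is the same as saying that $-\psi$ is $c$-concave.

\subsection{A determinant test for admissibility}

Admissibility compares values of $h$ at distant points. We now show that the sign of $j$ decides it. No assumption is made on the signature of any Hessian, nor on whether the geodesics $\gamma_y$ are minimising.

\begin{lem}\label{lem.degree}
If $j\ge0$ everywhere, each regular value of $T$ has exactly one preimage.
\end{lem}
\begin{proof}
Suppose that $\M$ is oriented. The maps $T_t$ join $T$ to the identity, so $T$ has degree $1$. Parallel transport preserves orientation, so a preimage $y$ of a regular value contributes $\operatorname{sign}j(y)=1$ to the degree. If $\M$ is not orientable, apply this to the lift of $\psi$ to the orientation double cover. The two lifts of a regular value $x$ have two preimages in total, and these are the lifts of the points of $T^{-1}(x)$.
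\end{proof}

To handle singular values we use \v{C}ech cohomology $\check H^*$ with coefficients in $\mathbb{Z}/2$. Call a compact set {\it acyclic} if it has the cohomology of a point. We need the following results from \cite[Chapter~6]{Spa66}.
\begin{itemize}
\item[(T1)] The intersection of a decreasing sequence of non-empty compact contractible subsets of $\M$ is acyclic (continuity).
\item[(T2)] A continuous surjection between compact metric spaces with acyclic fibres induces an isomorphism on $\check H^*$ (Vietoris--Begle).
\item[(T3)] For compact $C\subset\M$ we have $\check H^n(C)\cong H_0(\M,\M\setminus C)$ (duality). As $\M$ is connected, this group is non-zero only when $C=\M$.
\end{itemize}

\begin{prop}\label{prop.det}
The potential $\psi$ is admissible if and only if $j\ge0$ everywhere.
\end{prop}
\begin{proof}
If $\psi$ is admissible, Lemma~\ref{lem.min} with $t=1$ and continuity in $s$ give $j\ge0$.

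Assume $j\ge0$. Fix $x$ and let $N_\epsilon=\{y:\Delta(x,y)\le\epsilon\}$. We first show that the set of minimisers $N_0$ is acyclic. By Lemma~\ref{lem.min} it avoids $\Cut(x)$. By (F3) and compactness, there are $\epsilon_0>0$ and a neighbourhood $V$ of $x$ such that $N_{\epsilon_0}$ avoids $\Cut(x')$ for all $x'\in V$. Put $\epsilon_i=4^{-i}\epsilon_0$. Sard's theorem holds for $C^1$ maps between manifolds of equal dimension, so there are regular values $x_i\in V$ of $T$ with
\begin{align*}
\max_y|\Delta(x_i,y)-\Delta(x,y)|\le\epsilon_i/4 .
\end{align*}
The compact sets $K_i=\{y:\Delta(x_i,y)\le\epsilon_i/2\}$ satisfy $N_{\epsilon_{i+1}}\subset K_i\subset N_{\epsilon_i}$. They therefore decrease to $N_0$.

The function $h(x_i,\cdot)$ is $C^2$ near $K_i$, and its critical points in $K_i$ satisfy $T(y)=x_i$. By Lemma~\ref{lem.degree} there is only one, namely the global minimiser $y_i$. The negative gradient flow of $h(x_i,\cdot)$ maps $K_i$ into itself. For each $\delta>0$ the gradient is bounded away from zero on $K_i\cap\{\Delta(x_i,\cdot)\ge\delta\}$, so all trajectories enter $\{\Delta(x_i,\cdot)\le\delta\}$ within a common finite time and stay there. These sets shrink to $y_i$ as $\delta\to0$. The flow thus extends continuously to $K_i\times[0,\infty]$ and contracts $K_i$ to $y_i$. By (T1), $N_0$ is acyclic.

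Now let $C$ be the compact set of those $y$ for which $\Delta(x,y)=0$ for some $x$. By Lemma~\ref{lem.min}, the map $T:C\to\M$ is onto and its fibre over $x$ is the set of minimisers of $h(x,\cdot)$. By (T2), $\check H^n(C)\cong\check H^n(\M)=\mathbb{Z}/2$. By (T3), $C=\M$.
\end{proof}

The potentials that define normalising flows pass this test with room to spare.

\begin{lem}\label{lem.diffeo}
The map $f$ is a $C^1$ diffeomorphism of $\M$ if and only if $j>0$ everywhere. In that case $f=T^{-1}$, and $\psi/(1-m)$ is admissible for some $m\in(0,1)$.
\end{lem}
\begin{proof}
If $j>0$, then $T$ is a $C^1$ diffeomorphism by Lemma~\ref{lem.degree}. Each $h(x,\cdot)$ then has the unique minimiser $T^{-1}(x)$, so $f=T^{-1}$. Conversely, let $f$ be a $C^1$ diffeomorphism. Every point is a minimiser $f(x)$, so $j\ge0$, and differentiating $T\circ f=\mathrm{id}$ gives $j\neq0$.

If $j>0$, compactness gives $t>1$ with $\det J_y(t)>0$ for all $y$. This is the determinant attached to the potential $t\psi$, which is therefore admissible by Proposition~\ref{prop.det}.
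\end{proof}

\section{Solving the inner problem from any starting point}

Fix $\beta\ge0$ with $H_\psi\le\beta\Id$ everywhere, and a step size $0<\tau\le1/(\zeta+\beta)$. Given $x$, a {\it run} of gradient descent is any sequence with
\begin{align}
y_{k+1}=\exp_{y_k}(-\tau g_k),\qquad g_k=\nabla\psi(y_k)-v_k,\qquad v_k\in\Log_{y_k}x . \label{eq.gd}
\end{align}
Away from the cut locus, $g_k$ is the gradient of $h(x,\cdot)$. On the cut locus any choice of $v_k$ is allowed. We write $e_k=\Delta(x,y_k)$ and say that the run {\it succeeds} if $e_k\to0$. By compactness, a successful run approaches the set of global minimisers, and converges if there is only one.

\subsection{Bounding the gap by the gradient}

The cut locus does no harm to a single step, because (F1) holds there too.

\begin{lem}\label{lem.step}
For every $\psi$ and every run,
\begin{align}
e_{k+1}\le e_k-\half\tau\|g_k\|^2 \qquad\text{and}\qquad d(x,y_k)\le\max\{\rho,d(x,y_0)\}. \label{eq.step}
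\end{align}
\end{lem}
\begin{proof}
Adding Taylor's inequality for $\psi$ to (F1) gives
\begin{align}
h(x,\exp_{y_k}w)\le h(x,y_k)+\langle g_k,w\rangle+\half(\zeta+\beta)\|w\|^2 . \label{eq.upper}
\end{align}
The first claim follows with $w=-\tau g_k$. Next, (F1) and $\zeta\tau\le1$ give
\begin{align*}
d(x,y_{k+1})^2\le\|v_k\|^2+2\tau\langle v_k,g_k\rangle+\tau\|g_k\|^2=(1-\tau)\,d(x,y_k)^2+\tau\|\nabla\psi(y_k)\|^2 .
\end{align*}
As $\tau\le1$, the second claim follows by induction.
\end{proof}

The next lemma takes the place of convexity. For admissible $\psi$, each point $y$ solves the inner problem exactly for the input $T(y)$. A small gradient forces this input to be close to $x$.

\begin{lem}\label{lem.gap}
Let $\psi$ be admissible, $R\ge\max\{\rho,d(x,y)\}$, $v\in\Log_yx$ and $g=\nabla\psi(y)-v$. Then
\begin{align*}
d(x,T(y))\le\sigma\|g\|\qquad\text{and}\qquad\Delta(x,y)\le2\sigma R\|g\| .
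\end{align*}
\end{lem}
\begin{proof}
By Lemma~\ref{lem.min}, $\nabla\psi(y)\in\Log_yT(y)$, so the first inequality is (F2).

The function $\psi^c$ is $\rho$-Lipschitz. Indeed, a minimiser for an input $x_1$ lies within distance $\rho$ of $x_1$ by Lemma~\ref{lem.min}. Using it as a competitor for $x_2$ gives $\psi^c(x_2)-\psi^c(x_1)\le\rho\,d(x_1,x_2)+\half d(x_1,x_2)^2$, and subdividing a minimising geodesic removes the last term.

Since $\psi^c(T(y))=\half\|\nabla\psi(y)\|^2+\psi(y)$, we obtain
\[
\Delta(x,y)=\half\|v\|^2-\half\|\nabla\psi(y)\|^2+\psi^c(T(y))-\psi^c(x)\le R\|g\|+\rho\sigma\|g\|\le2\sigma R\|g\|. \qedhere
\]
\end{proof}

\subsection{An exact condition}

We can now prove the main result.

\begin{thm}\label{thm.main}
For $\psi\in C^2(\M)$ and any fixed $0<\tau\le1/(\zeta+\beta)$, the following are equivalent.
\begin{itemize}
\item[(a)] $j(y)\ge0$ for every $y\in\M$.
\item[(b)] $\psi$ is admissible.
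\item[(c)] For every $x$, every run succeeds, whatever its starting point.
\end{itemize}
If $\rho<\inj(\M)$, they are also equivalent to:
\begin{itemize}
\item[(d)] For every $x$, the run started at $y_0=x$ succeeds.
\end{itemize}
When (a) holds and $R\ge\max\{\rho,d(x,y_0)\}$, every run satisfies
\begin{align}
h(x,y_k)-\psi^c(x)\le\frac{8\sigma^2R^2}{\tau k}\qquad\text{for all }k\ge1. \label{eq.sublinear}
\end{align}
\end{thm}
\begin{proof}
The equivalence of (a) and (b) is Proposition~\ref{prop.det}.

Assume (b). Lemmas~\ref{lem.step} and~\ref{lem.gap} give $e_{k+1}\le e_k-ae_k^2$ with $a=\tau/(8\sigma^2R^2)$. As long as $e_{k+1}>0$, dividing by $e_ke_{k+1}$ gives $1/e_{k+1}\ge1/e_k+a$. Hence $e_k\le1/(ak)$, which is \eqref{eq.sublinear} and implies (c).

Assume (c). Let $C$ be the non-empty compact set of points that minimise $h(x,\cdot)$ for some $x$, and let $\Omega=\{y:\nabla\psi(y)\in\mathcal{U}\}$. The set $\Omega$ is open by (F3), and $C\subset\Omega$ by Lemma~\ref{lem.min}. If $y\in\Omega$ and $x=T(y)$, then $\Log_yx=\{\nabla\psi(y)\}$, so the run started at $y$ is constant. It succeeds, so $y\in C$. Thus $C=\Omega$ is open and closed, and $C=\M$. This is (b).

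Clearly (c) implies (d). Assume (d) and $\rho<\inj(\M)$, and let $Y_k(x)$ be the $k$-th iterate started at $x$. By Lemma~\ref{lem.step}, $d(x,Y_k(x))\le\rho$, so the iterates avoid $\Cut(x)$. Hence $Y_k:\M\to\M$ is continuous, and it is homotopic to the identity along minimising geodesics. Its degree modulo $2$ is $1$, so it is onto. The continuous functions $x\mapsto\Delta(x,Y_k(x))$ decrease to $0$, and by Dini's theorem they do so uniformly. Given $y$, choose $x_k$ with $Y_k(x_k)=y$. Then $\min_x\Delta(x,y)\le\Delta(x_k,Y_k(x_k))\to0$, which proves (b).
\end{proof}

An admissible potential has $\rho\le D$, so $R=D$ is always allowed. In non-negative curvature, with $y_0=x$ and the largest step, \eqref{eq.sublinear} reads $e_k\le8(1+\beta)\rho^2/k$. This does not involve the dimension, the injectivity radius or an upper curvature bound.

Theorem~\ref{thm.main} covers all the potentials of \cite[Lemma~4]{RR21}. The proof of that lemma shows that under \eqref{eq.old} the only critical point of $h(x,\cdot)$ within distance $\lambda$ of $x$ is the global minimiser, and taking $x=T(y)$ gives (b). That proof uses descent in continuous time, to which our argument also applies. If a locally Lipschitz curve satisfies $y'=-g$ almost everywhere, with $g$ as in \eqref{eq.gd}, then by \eqref{eq.upper} its gap satisfies $e'\le-\|g\|^2$ almost everywhere. Under (a), Lemma~\ref{lem.gap} with $R=D$ then gives $e(t)\le4\sigma^2D^2/t$.

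\subsection{Linear and average rates}\label{sec.rates}

Convergence at $x=T(y)$ is faster when the geodesic $\gamma_y$ remains optimal beyond time $1$. For $m\in(0,1)$ put $t=1/(1-m)$ and define the compact sets
\begin{align*}
C_m=\{y: y\text{ minimises }c(z,\cdot)/t+\psi\text{ for some }z\},\qquad A_m=T(C_m).
\end{align*}

\begin{lem}\label{lem.quadratic}
Let $y\in C_m$ and $x=T(y)$. Then $y$ is the unique minimiser of $h(x,\cdot)$, and
\begin{align}
\Delta(w,y)&\le\frac{\zeta}{2m}\,d(w,x)^2&&\text{for all }w\in\M, \label{eq.quad1}\\
\Delta(x,y')&\le\frac{2\zeta}{m}\,d(x,x')^2&&\text{whenever }y'\text{ minimises }h(x',\cdot). \label{eq.quad2}
\end{align}
\end{lem}
\begin{proof}
Let $z=T_t(y)$. For all $w,y'$, the triangle and Cauchy--Schwarz inequalities give
\begin{align}
\frac{c(z,y')}{t}\le\frac{c(z,w)}{t-1}+c(w,y'). \label{eq.triangle}
\end{align}
Equality holds exactly when some minimising geodesic $[0,t]\to\M$ from $y'$ to $z$ passes through $w$ at time $1$. By \eqref{eq.triangle}, the minimality of $y$ and Lemma~\ref{lem.min}, the function
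\begin{align*}
F(w,y')=h(w,y')+\frac{c(z,w)}{t-1}-\frac{c(z,y)}{t}-\psi(y)
\end{align*}
is non-negative and vanishes at $(x,y)$. As $F(w,\cdot)$ and $h(w,\cdot)$ differ by a constant, we have $\Delta\le F$ and $\Delta(x,\cdot)=F(x,\cdot)$.

So $y$ minimises $h(x,\cdot)$. Any minimiser $y'$ gives equality in \eqref{eq.triangle} with $w=x$. The corresponding geodesic agrees with $\gamma_y$ on $[1,t]$, because a proper subsegment of the minimising geodesic $\gamma_y|_{[0,t]}$ is the only minimising geodesic between its ends. The two then agree on $[0,t]$, and $y'=y$.

By (F1), each $F(\cdot,y')$ is $\Lambda$-concave with $\Lambda=\zeta t/(t-1)=\zeta/m$. The square root of a non-negative $\Lambda$-concave function $u$ is Lipschitz with constant $\ell=\sqrt{\Lambda/2}$. To see this, restrict $u$ to a unit speed geodesic and let $b$ be a supergradient at $0$. Then $0\le u(s)\le u(0)+bs+\ell^2s^2$ for all real $s$. Hence $|b|\le2\ell\sqrt{u(0)}$ and $u(s)\le(\sqrt{u(0)}+\ell|s|)^2$.

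It follows that $F(w,y)\le\ell^2d(w,x)^2$, which gives \eqref{eq.quad1}. If $y'$ minimises $h(x',\cdot)$, then $F(x',y')\le F(x',y)\le\ell^2d(x,x')^2$. Therefore
\begin{align*}
\sqrt{\Delta(x,y')}=\sqrt{F(x,y')}\le\sqrt{F(x',y')}+\ell\,d(x,x')\le2\ell\,d(x,x'),
\end{align*}
which is \eqref{eq.quad2}.
\end{proof}

For small $m$, most inputs belong to $A_m$, whatever the potential.

\begin{lem}\label{lem.volume}
We have $\vol(A_m)\ge(1-m)^{n\zeta}\vol(\M)\ge(1-n\zeta m)\vol(\M)$.
\end{lem}
\begin{proof}
Let $y\in C_m$, $J=J_y$ and $a=\sqrt\kappa\,\|\nabla\psi(y)\|$. By Lemma~\ref{lem.min}, $\det J>0$ on $[0,t)$ and $at\le\sqrt\kappa D$. The matrix $U=J'J^{-1}$ is symmetric, because $J^\top J'-J'^\top J$ is constant and vanishes at $0$. It satisfies $U'+U^2+\Rm=0$. For $w=(\det J)^{1/n}$ we have $w'/w=\tr U/n$, so
\begin{align*}
\frac{w''}{w}=\Big(\frac{\tr U}{n}\Big)^2-\frac{\tr(U^2)}{n}-\frac{\tr\Rm}{n}\le a^2 .
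\end{align*}
Let $S(s)=\sinh(as)/a$, or $S(s)=s$ if $a=0$. The function $w'S-wS'$ equals $-1$ at $0$ and is non-increasing. Hence $w'/w\le S'/S\le\zeta/s$ on $(0,t)$. Integrating from $1$ to $t$ gives $0\le\det J_y(t)\le t^{n\zeta}j(y)$.

Every $z$ has a minimiser, so $T_t(C_m)=\M$. The map $T$ is injective on $C_m$ by the uniqueness in Lemma~\ref{lem.quadratic}. The area formula now gives
\begin{align*}
\vol(\M)\le\int_{C_m}\det J_y(t)\,dy\le t^{n\zeta}\int_{C_m}j(y)\,dy=t^{n\zeta}\vol(A_m).
\end{align*}
The second inequality of the lemma is Bernoulli's.
\end{proof}

Fix $R\ge\rho$. We say that $x$ {\it has rate} $\mu>0$ if $f(x)$ is the unique minimiser of $h(x,\cdot)$ and every run with $d(x,y_0)\le R$ satisfies
\begin{align}
e_{k+1}\le(1-\tau\mu)\,e_k,\qquad d(y_k,f(x))\le\sqrt{8e_k/\mu}\qquad\text{for all }k\ge0. \label{eq.linear}
\end{align}
Below, $\mathbb{P}$ and $\mathbb{E}$ refer to $x$ drawn from the normalised volume measure.

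\begin{thm}\label{thm.rates}
Let $\psi$ be admissible and put $B=4n\zeta^2\sigma^2$.
\begin{itemize}
\item[(i)] If $\psi/(1-m)$ is admissible for some $m\in(0,1)$, then every $x$ has rate $m/(\zeta\sigma^2)$. Such an $m$ exists whenever $f$ is a $C^1$ diffeomorphism.
\item[(ii)] In general, there is a Borel function $\mu:\M\to[0,1]$ such that $x$ has rate $\mu(x)$ whenever $\mu(x)>0$, and $\mathbb{P}(\mu(x)<u)\le Bu$ for all $u>0$.
\item[(iii)] For any measurable choice of runs with $d(x,y_0)\le R$, and all $k\ge1$,
\begin{align*}
\mathbb{E}\,e_{2k}\le\frac{8B\sigma^2R^2}{(\tau k)^2},\qquad\mathbb{E}\,d(y_{2k},f(x))\le\frac{21B\sigma R}{\tau k}.
\end{align*}
\end{itemize}
\end{thm}
\begin{proof}
We first check that $x$ has rate $\mu$ if its minimiser is unique and
\begin{align}
2\mu e_k\le\|g_k\|^2 \label{eq.pl}
\end{align}
along every run with $d(x,y_0)\le R$. The first half of \eqref{eq.linear} follows from \eqref{eq.step}. If $e_k>0$, then \eqref{eq.step} and \eqref{eq.pl} give
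\begin{align*}
d(y_k,y_{k+1})\le\tau\|g_k\|\le\frac{2(e_k-e_{k+1})}{\sqrt{2\mu e_k}}\le\sqrt{8/\mu}\,\big(\sqrt{e_k}-\sqrt{e_{k+1}}\big).
\end{align*}
If $e_k=0$, then $g_k=0$ by \eqref{eq.step}. Since $y_k\to f(x)$, summing gives the second half of \eqref{eq.linear}.

(i) Here $C_m=\M$, so $A_m=\M$ and minimisers are unique by Lemma~\ref{lem.quadratic}. Apply \eqref{eq.quad1} at the point $y_k\in C_m$, and then Lemma~\ref{lem.gap}:
\begin{align*}
e_k\le\frac{\zeta}{2m}\,d(x,T(y_k))^2\le\frac{\zeta\sigma^2}{2m}\|g_k\|^2 .
\end{align*}
This is \eqref{eq.pl}. The last sentence of (i) is Lemma~\ref{lem.diffeo}.

(ii) Let $m(x)$ be the supremum of the rational $m\in(0,1)$ with $x\in A_m$, or $0$ if there are none. Put $\mu(x)=m(x)/(4\zeta\sigma^2)$. If $x\in A_m$, its minimiser is unique. As $y_k$ minimises $h(T(y_k),\cdot)$, inequality \eqref{eq.quad2} and Lemma~\ref{lem.gap} give $e_k\le2\zeta\sigma^2\|g_k\|^2/m$. Letting $m\to m(x)$ gives \eqref{eq.pl}. For $m_0\in(0,1)$, the set $\{m(x)<m_0\}$ is disjoint from $A_m$ for every rational $m\in[m_0,1)$. By Lemma~\ref{lem.volume} it has probability at most $n\zeta m_0$, and this bound is trivial for $m_0\ge1$. Take $m_0=4\zeta\sigma^2u$.

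(iii) By (ii), $\mu(x)>0$ almost surely. Use \eqref{eq.sublinear} for the first $k$ steps and \eqref{eq.linear} for the next $k$:
\begin{align*}
e_{2k}\le\frac{8\sigma^2R^2}{\tau k}\,e^{-\tau k\mu(x)},\qquad d(y_{2k},f(x))\le8\sigma R\,\frac{e^{-\tau k\mu(x)/2}}{\sqrt{\tau k\mu(x)}} .
\end{align*}
By (ii) again, $B\mu(x)$ stochastically dominates a uniform variable on $(0,1)$. So $\mathbb{E}\,\omega(\mu(x))\le B\int_0^\infty\omega$ for every non-increasing $\omega\ge0$. The two bounds follow from $\int_0^\infty e^{-u}du=1$ and $8\int_0^\infty u^{-1/2}e^{-u/2}du=8\sqrt{2\pi}<21$.
\end{proof}

For a uniform base density, the last bound in (iii) also bounds the $1$-Wasserstein distance between the model and the law of the samples computed with $2k$ inner steps. It stays finite as $f$ degenerates to a discontinuous map, provided $\beta$ stays bounded.

\subsection{Bounding the Hessian of \texorpdfstring{$\psi$}{psi} from below}

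An upper curvature bound gives a test that avoids solving the Jacobi equation. Let $\ctg_K(r)$ be $\ctg(\sqrt Kr)$ for $K>0$, $1$ for $K=0$, and $\sqrt{-K}r\coth(\sqrt{-K}r)$ for $K<0$, with $\ctg_K(0)=1$. Split $e\in T_y\M$ into parts $e^\parallel$ and $e^\perp$ parallel and orthogonal to $\nabla\psi(y)$, using any direction if the gradient vanishes. The sufficiency below is essentially due to Lee \cite{Lee10}. We include a proof so as to cover the case of equality.

\begin{lem}\label{lem.lee}
Let $\M$ have sectional curvature at most $K$. Suppose that at every $y$, with $r=\|\nabla\psi(y)\|$,
\begin{align}
Kr^2<\pi^2\qquad\text{and}\qquad H_\psi(e,e)\ge-\|e^\parallel\|^2-\ctg_K(r)\|e^\perp\|^2\quad\text{for all }e. \label{eq.lee}
\end{align}
Then $\psi$ is admissible. If $n\ge2$ and $\M$ has constant curvature $K$, the converse holds.
\end{lem}
\begin{proof}
For $b<\pi^2$ let $S_b$ solve $S''+bS=0$ with $S(0)=0$ and $S'(0)=1$. It is positive on $(0,1]$, where $(S_b'/S_b)'=-1/S_b^2<0$. Let $0<s<1$. Among functions $w$ with $w(s)=0$ and given $w(0)$, the integral $\int_0^s(w'^2-bw^2)$ is minimised by a multiple of $S_b(s-\cdot)$, since $bs^2<\pi^2$. Hence
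\begin{align}
\int_0^s(w'^2-bw^2)\ge\frac{S_b'(s)}{S_b(s)}w(0)^2\ge\frac{S_b'(1)}{S_b(1)}w(0)^2, \label{eq.scalar}
\end{align}
and the last inequality is strict if $w(0)\ne0$. The last ratio is $1$ for $b=0$ and $\ctg_K(r)$ for $b=Kr^2$.

Suppose that $J_y(s)e=0$ with $e\ne0$, and put $Y=J_ye$. Then $Q_s(Y,Y)=0$ by \eqref{eq.parts}, and $\langle\Rm Y,Y\rangle\le Kr^2\|Y^\perp\|^2$. In the parallel frame, apply \eqref{eq.scalar} with $b=0$ to the parallel component of $Y$ and with $b=Kr^2$ to the others. This gives
\begin{align*}
0=Q_s(Y,Y)>H_\psi(e,e)+\|e^\parallel\|^2+\ctg_K(r)\|e^\perp\|^2\ge0,
\end{align*}
a contradiction. So $\det J_y>0$ on $[0,1)$ and $j(y)\ge0$, and Proposition~\ref{prop.det} applies.

Conversely, let $\psi$ be admissible and the curvature constant. By Lemma~\ref{lem.min}, $\gamma_y$ reaches $T(y)$ before its cut point, so $Kr^2<\pi^2$. The Hessian of $c(T(y),\cdot)$ at $y$ is $\|e^\parallel\|^2+\ctg_K(r)\|e^\perp\|^2$. Thus \eqref{eq.lee} is the second order condition at the minimiser $y$.
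\end{proof}

Theorems~\ref{thm.main} and~\ref{thm.rates} therefore apply under \eqref{eq.lee}. Large positive eigenvalues of $H_\psi$ only shorten the step. In non-positive curvature $H_\psi\ge-\Id$ is enough, with no condition on the gradient, and on flat tori this condition is exact.

\section{Sharpness on tori and spheres}

\subsection{Rates on \texorpdfstring{$\mathbb{T}^n$}{Tn}}\label{sec.tori}

Let $\mathbb{T}^n=(\mathbb{R}/2\pi\mathbb{Z})^n$, so that $\zeta=\sigma=1$ and $D^2=\pi^2n$. The next example matches \eqref{eq.sublinear}, with $R=D$, up to an absolute constant. It also matches both powers of $k$ in Theorem~\ref{thm.rates}(iii).

\begin{prop}\label{prop.tori}
For every $k\ge2$ there is a smooth $\psi$ on $\mathbb{T}^n$ with $j>0$ and $\|H_\psi\|\le1$ such that the runs with $y_0=x$ and $\tau=\half$ satisfy
\begin{align*}
\sup_xe_k\ge\frac{n}{128k},\qquad\mathbb{E}\,e_k\ge\frac{n}{256\pi k^2},\qquad\mathbb{E}\,d(y_k,f(x))\ge\frac{1}{16\pi k}.
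\end{align*}
\end{prop}
\begin{proof}
Since $2<2\pi-2$, there is a smooth even $2\pi$-periodic function of mean zero, with values in $[-1,1]$, that equals $-1$ on $[-1,1]$. Integrating it twice gives a periodic $\chi$ with $|\chi''|\le1$ and $\chi(s)=-s^2/2$ on $[-1,1]$. Let $\psi(y)=(1-1/k)\sum_i\chi(y^i)$. Then $\Id+H_\psi\ge\Id/k$, so $j>0$. The iteration acts on each coordinate separately, and the gap is a sum over coordinates.

Consider a coordinate with $1/(2k)\le|x^i|\le1/k$, an event of probability $1/(2\pi k)$. On $[-1,1]$ its objective is $(y^i-kx^i)^2/(2k)$ plus a constant, and $T$ acts as $y^i\mapsto y^i/k$. So $f(x)^i=kx^i$. The iterates stay between $x^i$ and $kx^i$, and
\begin{align*}
|y_k^i-kx^i|=\Big(1-\frac1{2k}\Big)^k(k-1)|x^i|\ge\frac12\cdot\frac14 .
\end{align*}
This coordinate contributes at least $1/(128k)$ to the gap, and the three bounds follow.
\end{proof}

\subsection{The best norm bounds on \texorpdfstring{$S^n$}{Sn}}\label{sec.spheres}

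On the unit sphere the exact condition is \eqref{eq.lee} with $K=1$. We now find the best criterion that, like \eqref{eq.old}, uses only the two norms. Let $r_*=\arctan(\pi/2)\approx1.004$, so that $\ctg(r_*)=2r_*/\pi\approx0.639$. Table~\ref{table.sphere} compares the result with the earlier bound.

\begin{thm}\label{thm.sphere}
Let $\M=S^n$ with $n\ge2$, let $\rho_0>0$, and put $\eta_0=\ctg(\min\{\rho_0,r_*\})$.
\begin{itemize}
\item[(i)] If $\|\nabla\psi\|\le\rho_0$ and $\|H_\psi\|\le\eta_0$ everywhere, then every run succeeds, for every $x$.
\item[(ii)] For every $\eta>\eta_0$ there is a smooth $\psi$ with $\|\nabla\psi\|<\rho_0$ and $\|H_\psi\|<\eta$ everywhere such that, for each $0<\tau\le1/(1+\beta)$, the run started at $y_0=x$ fails for some $x$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Suppose first that $\rho_0>r_*$, so $\eta_0=2r_*/\pi$. Let $r=\|\nabla\psi(y)\|>0$ and let $\gamma:[-\pi,\pi]\to S^n$ be the unit speed great circle leaving $y=\gamma(0)$ along the gradient. The function $(\psi\circ\gamma)'$ has integral zero and is at least $r-\eta_0|s|$. So $2\pi r\le\eta_0\pi^2$, that is, $r\le r_*$. Thus $\|\nabla\psi\|\le\min\{\rho_0,r_*\}$ for every value of $\rho_0$. As $\ctg$ is decreasing and $\eta_0\le1$, condition \eqref{eq.lee} holds, and Theorem~\ref{thm.main} applies.

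(ii) Choose $0<r<\min\{\rho_0,r_*\}$ and $\eta'$ with $\ctg(r)<\eta'<\eta$. Then $\eta'>\ctg(r_*)>2r/\pi$. Hence there is a smooth $b:[0,\pi]\to[0,r]$ with $|b'|\le\eta'$ that vanishes near $0$ and $\pi$ and equals $r$ near $\pi/2$. Let $\theta$ be the distance to the north pole and $\psi_0=\int_0^\theta b$. The Hessian of $\psi_0$ has eigenvalues $b'$ and $b\cot\theta$. Since $b(\theta)\le\eta'\min\{\theta,\pi-\theta\}$, we get $\|H_{\psi_0}\|\le\eta'$, and also $\|\nabla\psi_0\|\le r$. At a point $p$ of the equator, $\|\nabla\psi_0(p)\|=r$ and $H_{\psi_0}(p)=0$.

Take normal coordinates $\xi$ at $p$ with $\partial_1$ along $\nabla\psi_0(p)$. Let $\chi:\mathbb{R}\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\delta<1$ define
\begin{align*}
P(\xi)=-\half\eta'\xi_2^2\,\chi(\delta\ln\|\xi\|).
\end{align*}
This is smooth and compactly supported on $\mathbb{R}^n$. The first and second derivatives of the cut-off factor are $O(\delta/\|\xi\|)$ and $O(\delta/\|\xi\|^2)$. So the Euclidean Hessian of $P$ has norm at most $\eta'+O(\delta)$, and we fix $\delta$ to make this bound less than $\eta$.

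Put $\psi=\psi_0+\alpha^2P(\xi/\alpha)$. As $\alpha\to0$, the perturbation has gradient $O(\alpha)$, the bound on its Euclidean Hessian is unchanged, and its support shrinks to $p$. On that support the metric tends to the Euclidean one, while the Christoffel symbols and $H_{\psi_0}$ tend to $0$. For small $\alpha$ we therefore have $\|\nabla\psi\|<\min\{\rho_0,r_*\}$ and $\|H_\psi\|<\eta$ everywhere.

At $p$ we have $\nabla\psi=r\partial_1$ and $H_\psi(\partial_2,\partial_2)=-\eta'<-\ctg(r)$. By Lemma~\ref{lem.lee}, $\psi$ is not admissible. Since $\rho<\pi=\inj(S^n)$, statement (d) of Theorem~\ref{thm.main} fails.
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
Bound $\rho_0$ on $\|\nabla\psi\|$ & $0.24$ & $0.5$ & $\pi/4$ & no bound\\
\midrule
$\ctg(2\rho_0)$, from \cite{RR21} & $0.922$ & $0.642$ & $0$ & not covered\\
$\eta_0$, from Theorem~\ref{thm.sphere} & $0.981$ & $0.915$ & $0.785$ & $0.639$\\
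\bottomrule
\end{tabular}
\caption{Bounds on $\|H_\psi\|$ that guarantee success on $S^n$, to three decimals. The last row is optimal.}\label{table.sphere}
\end{table}

The stack of two IRCPMs trained on $S^2$ in \cite{RR21} had $\max\|\nabla\psi\|=0.365$ and $\max\|H_\psi\|=1.11$. By Theorem~\ref{thm.sphere}, no criterion made of upper bounds on these two norms can certify it. Condition \eqref{eq.lee} does certify it if no eigenvalue of $H_\psi$ is below $-\ctg(0.365)\approx-0.955$. The signs of the eigenvalues were not reported, so we cannot say whether this was the case.

\section{Discussion}

We have characterised the $C^2$ potentials for which gradient descent solves the inner problem of an IRCPM from every starting point. They are those with $j\ge0$, and they include all those for which the model is a diffeomorphism. In this sense, solvability of the inner problem places no further restriction on an IRCPM that is a normalising flow.

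The condition also has a meaning in terms of likelihoods. For a uniform base density, the change of variables formula assigns to $y$ the value $|j(y)|/\vol(\M)$. Since $T$ has degree one (on the orientation cover if necessary), $\int j=\vol(\M)$. So $\psi$ is admissible exactly when these values integrate to one.

Some limitations remain. Evaluating $j$ needs no inner optimisation, but checking its sign at finitely many points is not a certificate without a modulus of continuity. In negative curvature the constant $\sigma$ grows exponentially with $\sqrt\kappa R$. We do not know whether the assumption $\rho<\inj(\M)$ is needed for (d) to imply (a) in Theorem~\ref{thm.main}. Finally, on the null set of inputs with several minimisers we prove convergence of the values and of the distance to the set of minimisers, but not convergence of the iterates to a single point.

\end{document}
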